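# Is Your LLM Still Sure After You Regenerate? The Label Cost of Confidence That Survives Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM confidence is used to decide when to regenerate, and regeneration breaks calibration. Answers to one prompt share its difficulty, so the discarded answers carry information about the one that is kept. We determine what it costs to repair this. A user sees the confidences of up to $K$ sampled answers and keeps one by an arbitrary rule. We require calibration within a fixed tolerance under every rule, and we compare squared risk with that of the best monotone repair of the original score. With $n$ labeled prompts and a known unlabeled distribution, the minimax excess risk is

$$
n^{-2/3}\quad(K\le5),\qquad\qquad \frac{n^{-2/(K-2)}}{\min\{K^2,\log n\}^2}\quad(5\le K\le\infty),
$$

up to constants independent of both $n$ and $K$. Five answers therefore have the same rate as one, the sixth changes the exponent, and the cost stops growing near $K=\log n$. Under unlimited regeneration, excess risk $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/2}))$ labels. The procedure for that case needs only sampling access to the generator.

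## 1 Introduction

**A calibrated score can fail once it drives regeneration.** Suppose half of all prompts are easy, with every answer correct, and half are hard, with every answer wrong. An answer scores $0.75$ with probability $3/4$ on an easy prompt and $1/4$ on a hard one. Otherwise it scores $0.25$. This score is exactly calibrated, so isotonic repair leaves it unchanged. Yet a user who regenerates until seeing $0.75$ keeps an answer that is correct only half of the time.

**Confidence that survives selection.** Dey et al. (2026) name three uses of LLM confidence: acceptance, review and regeneration. They model dependent answers to a common prompt and obtain the fitting rate $n^{-2/3}$ for monotone repair. Their guarantees concern a uniformly drawn answer, and they leave regeneration to a separate analysis.

A provider does not know how its users will regenerate. We therefore ask whether confidence can be calibrated for every way of doing so without losing the accuracy of the monotone repair, and how many labels this takes.

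**Our approach.** A sequence of accurate confidences partly identifies the prompt. If it distinguishes too many kinds of prompt, it exposes errors that the labels could not reveal. A repair must limit this information while keeping each confidence precise.

For unlimited regeneration we use ranks among hidden answers, because the law of a rank is the same for every prompt. For bounded regeneration we use a different fact. Errors that are too fine to correct can still be detected and slightly exploited, and the resulting gain in risk pays for a coarser display that hides them.

**Contributions.**

1. **The minimax rate for every number of answers.** Theorem 3.1 gives matching bounds, uniformly in $n$ and $K$.
2. **One repair for unlimited regeneration.** It has calibration error $O(n^{-1/3})$ under all stopping and selection rules, and excess risk $O(1/\log^2 n)$ (Theorem 3.2).
3. **An optimal repair for bounded regeneration.** At $K=5$ it stays calibrated with about $n^{5/3}$ possible score patterns and only $n$ labels (Theorem 3.3).
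4. **A lower bound for all procedures.** It holds even with access to all features, active choice of prompts, and labels for all of their answers (Theorem 3.4).

## 2 Related Work

**Scalar repair.** The closest work is Dey et al. (2026), whose benchmark and prompt-level sampling we adopt. Their fitting rate is our case $K=1$. Hu et al. (2026) study the trade-off between calibration and excess loss for one online forecast. Li and Yang (2026) study recalibration of many questions from few labels.

**Selection among generations.** Selecting by a proxy score inflates that score relative to quality (Gao et al., 2023). A correct posterior given all the data is immune to selection (Dawid, 1994), but it has to be learned. Conformal methods calibrate a generation rule that the system controls (Quach et al., 2024; Loaiza-Ganem et al., 2026). Zhang et al. (2026) study calibration across conversation turns. We know of no earlier minimax rate for calibration under all selection rules.

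**Vector calibration.** Our requirement is calibration of a $K$-dimensional forecast. Auditing full multiclass calibration can take exponentially many samples in the dimension (Gopalan et al., 2024). The usual response is to restrict the tests or decision rules (Hébert-Johnson et al., 2018; Zhao et al., 2021). We keep all rules and use the conditional independence of regenerated answers, which stops the growth with dimension.

**Tools.** We borrow several ideas:

- Uniformity of ranks, as in conformal prediction (Vovk et al., 2005).
- Unbiased sparse quantization (Alistarh et al., 2017) and systematic sampling (Madow, 1949). Lemma A.1 uses them to give an unbiased form of the entropy bound for monotone functions (Birman and Solomjak, 1967).
- Truncated likelihood ratios from soft covering (Wyner, 1975; Han and Verdú, 1993), with a reference law in the style of large-alphabet coding (Orlitsky and Santhanam, 2004).
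- The facts that miscalibration yields a risk improvement (Błasiok et al., 2023) and can be measured with fewer labels than its correction needs (Kumar et al., 2019).

## 3 Repairing a Confidence Score for Regeneration

**Setup.** A prompt $X$ is drawn from a population. Given $X$, its answers have i.i.d. score–label pairs $(P_i,Y_i)\in[0,1]^2$. The benchmark is

$$
L_{\rm iso}=\min_{\tau}\mathbb E\,(Y_1-\tau(P_1))^2,
$$

where $\tau:[0,1]\to[0,1]$ is nondecreasing. We do not assume that correctness is monotone or smooth in the score.

A *display* is a randomized map from $(X,P_1,\dots,P_K)$ to confidences $C=(C_1,\dots,C_K)\in[0,1]^K$, where $K=\infty$ is allowed. It may sample further unlabeled answers that the user never sees. Its risk and its *selection error* are

$$
L(C)=\sup_i\mathbb E\,(Y_i-C_i)^2,\qquad
\operatorname{Err}(C)=\mathbb E\sup_i\big|\mathbb E[Y_i\mid C]-C_i\big|.
$$

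For every selection rule $\iota(C)$ and every weight $w(C)\in[-1,1]$,

$$
\big|\mathbb E[w(C)(Y_\iota-C_\iota)]\big|\le\operatorname{Err}(C).\tag{1}
$$

Thus $\operatorname{Err}$ bounds the expected calibration error of the kept answer under best-of-$k$, threshold rules and any other adaptive stopping rule.

A *procedure* receives $n$ independent triples $(X,P_1,Y_1)$ and returns a display. It may use the law of $(X,P_1)$, which represents unlimited unlabeled data. Call it *$\alpha$-valid* if $\mathbb E\operatorname{Err}(C)\le\alpha$ for every population, where the outer expectation is over training. Define

$$
\varepsilon_\alpha(n,K)=\inf_{\alpha\text{-valid procedures}}\ \sup_{\text{populations}}\ \big(\mathbb E\,L(C)-L_{\rm iso}\big).
$$

### 3.1 What regeneration costs

A map applied separately to each score is not enough, even if it is randomized and the population is known. Take the introductory example, where $L_{\rm iso}=3/16$. If the map has the same output law at both scores, its risk is at least $1/4$. Otherwise the infinite sequence of outputs reveals whether the prompt is easy, and $\operatorname{Err}\ge\mathbb E|Y_1-C_1|\ge1/4$.

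Displays that use sibling answers can do better. Let

$$
r(n,K)=\begin{cases}n^{-2/3},&K\le4,\\[2pt] n^{-2/(K-2)}\big/\min\{K^2,\log n\}^2,&5\le K\le\infty.\end{cases}
$$

**Theorem 3.1 (Minimax cost of regeneration).** For every $\alpha\in(0,1/10]$ there are positive constants $c_\alpha,c'_\alpha,n_\alpha$ such that, for all $n\ge n_\alpha$ and all $1\le K\le\infty$,

$$
c_\alpha\,r(n,K)\le\varepsilon_\alpha(n,K)\le c'_\alpha\,r(n,K).
$$

| Answers per prompt | Order of the minimax excess risk |
|---|---|
| $1\le K\le5$ | $n^{-2/3}$ |
| $5\le K\le\sqrt{\log n}$ | $n^{-2/(K-2)}/K^4$ |
| $\sqrt{\log n}\le K\le\log n$ | $n^{-2/K}/\log^2n$ |
| $\log n\le K\le\infty$ | $1/\log^2n$ |

For fixed $K$, excess risk $\varepsilon$ takes order $\varepsilon^{-\max\{3,K-2\}/2}$ labels. For $K=\infty$ it takes $\exp(\Theta(\varepsilon^{-1/2}))$. The next three theorems supply the proof.

### 3.2 Unlimited regeneration: anchoring confidence to ranks

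Fit isotonic regression $\hat\tau$ on half of the labels and put $S=\hat\tau(P)$. Take $m$ of order $\log n$ and $R=m^4$. *Rank-anchored calibration* has three steps.

1. For each prompt, sample $R$ hidden answers and sort their scores $S$. Compress the sorted vector, randomly and without bias, to a *type* $T$ with $e^{O(m)}$ possible values.
2. For each displayed answer $i$, sample $R-1$ fresh hidden answers. Let $J_i$ be its rank in this group, with ties broken at random.
3. Display $C_i=\hat c(T,J_i)$, the average label of training answers with that type and rank. Use the other half of the labels, and set $\hat c=0$ on empty cells.

**Theorem 3.2 (Rank-anchored calibration).** For every population and $K=\infty$, this display satisfies

$$
\mathbb E\operatorname{Err}(C)=O(n^{-1/3}),\qquad \mathbb E\,L(C)-L_{\rm iso}=O(1/\log^2n),
$$

with absolute constants. It runs sequentially, needs no knowledge of the unlabeled law, and uses $O(\log^4n)$ hidden answers per displayed answer.

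Once the type is known, further regeneration reveals nothing about the prompt. The compression is unbiased because a biased error can correlate with the label and cost $1/m$ in risk instead of $1/m^2$.

### 3.3 Bounded regeneration: paying for a coarser display

**Theorem 3.3 (Bounded regeneration).** For every $\alpha\in(0,1)$ there is $\kappa>0$ with the following property. For all sufficiently large $n$ and all $5\le K\le\kappa\log n$, some $\alpha$-valid procedure has expected excess risk $O_\alpha(r(n,K))$ on every population.

**Where the exponent comes from.** Randomly rounding scores to resolution $1/m$ costs order $m^{-2}$. By Lemma A.2, the $K$ rounded scores then distinguish at most about $M=(m/\Lambda)^K$ kinds of prompt, where $\Lambda\asymp\min\{K^2,\log n\}$. The factor $\Lambda$ appears because a prompt with few likely scores repeats them, and a repeated score says little that is new.

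The procedure finds the coarsest resolution at which the rounded display is miscalibrated. If $M$ is small compared with $n$, it corrects the error. Otherwise it can still gain order $n/M$ in risk. It collects this gain on a small fraction of prompts and serves the next coarser resolution on the rest. The gain covers the cost when $n/M\gtrsim m^{-2}$, which holds up to $m\asymp\Lambda n^{1/(K-2)}$.

This procedure uses the unlabeled law and generates the $K$ answers before displaying the first.

### 3.4 No procedure does better

**Theorem 3.4 (Accuracy forces overconfidence).** There is an absolute $c>0$ such that the following holds for $n\ge e^5$ and $5\le K\le\infty$. Suppose a procedure has expected excess risk at most $c\,r(n,K)$ on every population. Then there are a population with binary labels and a selection rule $\iota(C)$ such that

$$
\mathbb E[C_\iota-Y_\iota]>1/10.
$$

This remains true if the procedure chooses its $n$ prompts adaptively and learns the correctness probabilities of all their answers.

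The rule always keeps an answer, and the failure shows in its average confidence. The rate in Theorem 3.1 is therefore unchanged if validity only requires small average overconfidence under every selection rule. In the hard population, $(X,P_i)$ determines the answer, so further answer features cannot help.

## 4 Conclusion

Confidence can remain calibrated under every regeneration rule while approaching the accuracy of the best monotone repair. Up to five answers, the rate is that of ordinary isotonic calibration. Beyond that it deteriorates until it settles at $1/\log^2n$.

The results cover independent resampling and users who select from the displayed confidences. They do not cover chains of revisions or users who inspect the text. We have not optimized the dependence on $\alpha$, and our displays need not preserve the order of the original scores.

## Appendix A: Theory and Assumptions

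### A.1 Conventions and standard facts

Spaces are standard Borel and logarithms are natural. We use three facts.

**(F1) Isotonic regression.** For any law of $(P,Y)$ on $[0,1]^2$, least squares over nondecreasing maps on $N$ samples has expected risk at most $L_{\rm iso}+O(N^{-2/3})$. Conversely, every estimator has excess risk $\Omega(N^{-2/3})$ for some nondecreasing regression function under a known score law. Both bounds appear in Dey et al. (2026, Appendix A.5), with the label in place of the probe. The lower bound also covers randomized and non-monotone predictors, since averaging and monotone projection reduce their error.

**(F2) Conditioning.** If $C$ is measurable with respect to a $\sigma$-field $\mathcal G$, Jensen's inequality gives

$$
\operatorname{Err}(C)\le\mathbb E\sup_i\big|\mathbb E[Y_i\mid\mathcal G]-C_i\big|.
$$

In particular, hiding some answers increases neither error nor risk. Hence $\varepsilon_\alpha(n,K)$ is nondecreasing in $K$.

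**(F3) Binomial counts.** If $Z\sim\mathrm{Bin}(k,p)$, then $\mathbb E[1/(Z+1)]\le1/((k+1)p)$.

Both upper bounds first fit $\hat\tau$ on a constant fraction of the labels. We condition on that fit and write $S_i=\hat\tau(P_i)$ and $L_S=\mathbb E(Y_1-S_1)^2$. By (F1), it suffices to compare risks with $L_S$.

### A.2 Rank-anchored calibration

**Lemma A.1 (Unbiased code for sorted vectors).** Let $m\ge2$ be a power of two, let $R=m^4$, and put $\|v\|^2=R^{-1}\sum_jv_j^2$. There are an absolute constant $a_0$, a set $\mathcal T\subset\mathbb R^R$ with $|\mathcal T|\le e^{a_0m}$, and a randomized map from nondecreasing $v\in[0,1]^R$ to $T\in\mathcal T$ such that

$$
\mathbb ET=v,\qquad\mathbb E\|T-v\|^2\le a_0/m^2.
$$

*Proof.* Expand $v$ in the orthonormal Haar basis, with each wavelet positive on the right half of its support. Level $j$ has $d=2^j$ coefficients. Each is nonnegative and at most $2^{-j/2}$ times the increase of $v$ over its support. So their sum is at most $2^{-j/2}$.

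Write these coefficients as $m^{-3/2}a_k$, and let $A_k=a_1+\dots+a_k$. With $\xi$ uniform on $[0,1)$, replace $a_k$ by

$$
\tilde a_k=\lfloor A_k+\xi\rfloor-\lfloor A_{k-1}+\xi\rfloor.
$$

Then $\tilde a_k\in\{\lfloor a_k\rfloor,\lceil a_k\rceil\}$ has mean $a_k$ and variance at most $\min\{1,a_k\}$. Also $\sum_k\tilde a_k\le s:=\lceil2^{-j/2}m^{3/2}\rceil$. Round the constant coefficient in the same way, which costs at most $m^{-3}$ and has at most $m^{3/2}+2$ outcomes. Let $T$ be the resulting vector.

Level $j$ contributes at most $\min\{2^jm^{-3},\,2^{-j/2}m^{-3/2}\}$ to $\mathbb E\|T-v\|^2$. These terms decay geometrically on both sides of $2^j=m$, so they sum to $O(m^{-2})$.

Level $j$ has at most $\binom{d+s}{d}$ outcomes. For $a\le b$,

$$
\log\binom{a+b}{a}\le a\log(2eb/a)=O(a^{3/4}b^{1/4}).
$$

Put $t=2^j/m$. The logarithm of the number of outcomes is $O(mt^{5/8})$ when $t\le1$, and $O(mt^{-1/8}+2^{j/4})$ when $t>1$. Summing over $2^j<m^4$ gives $O(m)$. ∎

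**Proof of Theorem 3.2.** We may assume that $n$ is large. Let $m$ be the largest power of two with $e^{a_0m}\le n^{1/4}$. Let $V$ be the sorted hidden vector of step 1, and let $T$ be its code from Lemma A.1. Define $c(t,j)=\mathbb E[Y_1\mid T=t,J_1=j]$.

*Conditional means.* Given $X$, the variables $(V,T),(J_1,Y_1),(J_2,Y_2),\dots$ are independent. Each $J_l$ is uniform on $\{1,\dots,R\}$ whatever the value of $X$. Hence $(J_l)_{l\ne i}$ is independent of $(X,T,J_i,Y_i)$, and

$$
\mathbb E[Y_i\mid T,J_1,J_2,\dots]=c(T,J_i).\tag{2}
$$

*Approximation.* Let $V'$ be the sorted group containing answer 1, so that $S_1=V'_{J_1}$. By exchangeability, $J_1$ is independent of $(X,V,V',T)$. Given $X$, the empirical distribution functions $F$ and $F'$ of $V$ and $V'$ come from independent samples of size $R$ from one law. Therefore

$$
\mathbb E|S_1-V_{J_1}|=\mathbb E\,\frac1R\sum_j|V_j-V'_j|=\mathbb E\int_0^1|F-F'|\le(2R)^{-1/2}\le m^{-2}.
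$$

The code is unbiased and uses independent randomness, so

$$
\mathbb E(Y_1-c(T,J_1))^2\le\mathbb E(Y_1-T_{J_1})^2
=\mathbb E(Y_1-V_{J_1})^2+\mathbb E\|T-V\|^2\le L_S+\frac{2+a_0}{m^2}.
$$

*Estimation.* There are at most $Rn^{1/4}$ cells and $N=\lfloor n/2\rfloor$ labels. A cell with $Z$ labels has mean squared estimation error at most $2/(Z+1)$. By (F3),

$$
e_n:=\mathbb E\big(\hat c(T,J_1)-c(T,J_1)\big)^2\le2Rn^{1/4}/N.
$$

Thus $\mathbb EL(C)\le L_S+O(m^{-2})+e_n$, which gives the risk bound. Finally, $J_1$ is uniform and independent of $T$, so (2) and (F2) give

$$
\mathbb E\operatorname{Err}(C)\le\mathbb E\max_j|\hat c(T,j)-c(T,j)|\le\sqrt{Re_n}=O(n^{-3/8}\log^4n).\qquad∎
$$

### A.3 What rounded scores reveal about a prompt

For real $m\ge1$, let $B_i$ be the unbiased random rounding of $S_i$ to an adjacent multiple of $1/\lceil m\rceil$, done independently across answers. There are at most $3m$ possible values, and

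$$
\mathbb E(Y_i-B_i)^2\le L_S+\frac1{4m^2}.\tag{3}
$$

Let $G_x$ be the law of $B_1$ given $X=x$, and let $W$ be the law of $B=(B_1,\dots,B_K)$.

**Lemma A.2 (Information in $K$ draws).** For every $\beta\in(0,1)$ there is $A\ge e$ with the following property. Let $2\le K\le\Lambda\le K^2$, let $m\ge\Lambda e^{\Lambda/K}$, and put $M=(Am/\Lambda)^K$. Then

$$
\mathcal E=\Big\{(x,b):\ \max_i\prod_{l\ne i}G_x(b_l)\le M\,W(b)\Big\}
$$

contains $(X,B)$ with probability at least $1-\beta$.

*Proof.* Put $\gamma=\beta/4$ and $N_t=\#\{l<t:b_l=b_t\}$. Define

$$
Q(b)=\prod_{t=1}^K\Big(\frac1{6m}+\frac{N_t}{2K}\Big).
$$

Each factor sums over $b_t$ to at most one. Hence $\sum_bQ(b)\le1$, and $Q(B)\le W(B)/\gamma$ except with probability $\gamma$.

Condition on $X$, and write $g=G_X$ and $\bar g=\min\{g,1/K\}$. Let $D=\#\{t:N_t\ge1\}$ count the repeats in $B$. Consider the ratio of $\max\{g(B_t),1/\Lambda\}$ to the $t$-th factor of $Q(B)$.

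- If $N_t=0$, the ratio is at most $(6m/\Lambda)\max\{1,\Lambda\bar g(B_t)\}\max\{1,Kg(B_t)\}$.
- If $N_t\ge1$, it is at most $2\max\{1,Kg(B_t)/N_t\}$, because $K\le\Lambda$. Moreover $2\le(6m/\Lambda)e^{-\Lambda/K}$.

Multiplying over $t$ gives

$$
\log\frac{\prod_t\max\{g(B_t),1/\Lambda\}}{Q(B)}\le K\log\frac{6m}\Lambda+\Sigma_1+\Sigma_2-\frac\Lambda KD,\tag{4}
$$

where

$$
\Sigma_1=\sum_t\log\Big(1+\frac{2Kg(B_t)}{N_t+1}\Big),\qquad\Sigma_2=\sum_t\log_+\big(\Lambda\bar g(B_t)\big).
$$

We bound the three random terms, each with failure probability at most $\gamma$.

*The term $\Sigma_1$.* Given $B_t$, we have $N_t\sim\mathrm{Bin}(t-1,g(B_t))$. By (F3) and Jensen's inequality,

$$
\mathbb E\Sigma_1\le\sum_t\log(1+2K/t)=\log\binom{3K}K\le3K.
$$

Markov's inequality gives $\Sigma_1\le3K/\gamma$.

*The term $\Sigma_2$.* Let $v=K^2\sum_ag(a)\bar g(a)$, so that $\mathbb E\sum_t\Lambda\bar g(B_t)=\Lambda v/K$. Apply Markov's inequality to this sum and use $\log_+y\le\log(16/\gamma)+\gamma y/16$. This gives

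$$
\Sigma_2\le K\log(16/\gamma)+\frac{\Lambda v}{16K}.
$$

*The repeats.* Let $Z$ count the draws that share their value with another draw. Then $Z\le2D$, and

$$
\mathbb EZ=K\sum_ag(a)\big(1-(1-g(a))^{K-1}\big)\ge v/4.
$$

Deleting a draw lowers $D$ by one if $Z$ counts that draw, and otherwise leaves $D$ unchanged. The Efron–Stein inequality gives $\operatorname{Var}D\le\mathbb EZ\le2\mathbb ED$. By Chebyshev's inequality,

$$
D\ge\mathbb ED-\sqrt{2\mathbb ED/\gamma}\ge\tfrac12\mathbb ED-1/\gamma\ge v/16-1/\gamma.
$$

The terms containing $v$ cancel in (4). Since $\Lambda/K\le K$, its right side is at most $K\log(A_0m/\Lambda)$ for a constant $A_0$ depending only on $\gamma$. Outside events of total probability at most $4\gamma$, every $i$ therefore satisfies

$$
\prod_{l\ne i}g(B_l)\le\Lambda\prod_t\max\{g(B_t),1/\Lambda\}\le\frac\Lambda\gamma\Big(\frac{A_0m}\Lambda\Big)^KW(B).
$$

As $\Lambda\le K^2\le3^K$, we can take $A=3A_0/\gamma$. ∎

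### A.4 Bounded regeneration

Keep the setting of Lemma A.2. Norms and inner products are in $L^2(W)$. Let $b^{(i)}$ be $b$ with coordinates $1$ and $i$ swapped. Define

$$
u(b)=\mathbb E[(Y_1-B_1)\mathbf 1_{\mathcal E}(X,B)\mid B=b],\qquad U=\|u\|^2.
$$

The set $\mathcal E$ is symmetric in the coordinates of $b$, so the corresponding function for answer $i$ is $u(b^{(i)})$.

From one labeled example $(X',B',Y')$, with its score rounded as above, form

$$
\phi(b)=(Y'-B')\,\mathbf 1\{b_1=B'\}\,\mathbf 1_{\mathcal E}(X',b)\,\frac{\prod_{l\ge2}G_{X'}(b_l)}{W(b)}.
$$

Let $f,f',f''$ be averages of $\phi$ over three independent samples of size $N$. For $\lambda\in[0,1]$, define the *corrected display* $H^\lambda$ by clipping

$$
B_i+\lambda f(B^{(i)})\,\mathbf 1_{\mathcal E}(X,B)
$$

to $[0,1]$. All of its coordinates have the same risk.

**Lemma A.3 (Detection and partial correction).**

1. $\operatorname{Err}(B)\le\beta+\sqrt{KU}$.
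2. $\mathbb E\operatorname{Err}(H^1)\le2\beta+\sqrt{KM/N}$.
3. $\mathbb EL(H^\lambda)\le L_S+1/(4m^2)-\lambda U+\lambda^2M/N$.
4. $\mathbb E(\langle f',f''\rangle-U)^2\le2/N+M/N^2$.

*Proof.* For every $\psi$,

$$
\langle\phi,\psi\rangle=(Y'-B')\,\mathbb E[\mathbf 1_{\mathcal E}\,\psi(B)\mid X=X',B_1=B'].
$$

It follows that $\mathbb E\phi=u$ and $\mathbb E\langle\phi,\psi\rangle^2\le\|\psi\|^2$. Also $|\phi|\le M$ and $\|\phi\|_{L^1(W)}\le1$, so $\|\phi\|^2\le M$. Hence

$$
\mathbb E\|f-u\|^2\le M/N,\qquad\mathbb E\langle f-u,\psi\rangle^2\le\|\psi\|^2/N.\tag{5}
$$

For part 1, let $p=\Pr(\mathcal E\mid B)$. Then $|\mathbb E[Y_i-B_i\mid B]|\le|u(B^{(i)})|+1-p$. Bound the maximum over $i$ by the root of the sum of squares, and use $\mathbb E(1-p)\le\beta$.

For part 2, apply (F2) to the $\sigma$-field generated by $B$ and $\mathbf 1_{\mathcal E}$. The complement of $\mathcal E$ contributes at most $\beta$. On $\mathcal E$, the conditional mean of $Y_i-B_i$ is $u(B^{(i)})/p\in[-1,1]$, which differs from $u(B^{(i)})$ by at most $1-p$. This contributes at most another $\beta$. Replacing $u$ by $f$ contributes at most $\sqrt K\|f-u\|$, and clipping cannot increase the error. Now use (5).

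For part 3, expanding the square gives

$$
L(H^\lambda)\le\mathbb E(Y_1-B_1)^2-2\lambda\langle f,u\rangle+\lambda^2\|f\|^2.
$$

Take expectations and use (3), (5) and $\lambda^2\le\lambda$.

For part 4, write $f'=u+e'$ and $f''=u+e''$. The terms $\langle u,e'\rangle$, $\langle u,e''\rangle$ and $\langle e',e''\rangle$ are centered and uncorrelated. By (5) and $U\le1$, their variances are at most $1/N$, $1/N$ and $M/N^2$. ∎

**Proof of Theorem 3.3.**

*Parameters.* Let $\beta=\alpha/4$, take $A$ from Lemma A.2, and put $\kappa=1/(4\log A)$. Split the labels into four folds of size $N=\lfloor n/4\rfloor$, one each for $\hat\tau,f,f',f''$. Set

$$
\Lambda=\min\{K^2,\tfrac12\log n\},\qquad\eta=\frac{\beta^2}{3K},
$$

so that $K\le\Lambda\le K^2$. Define $m_0$ by $(Am_0/\Lambda)^K=\eta N/2$, and let

$$
m_j=2^jm_0,\qquad M_j=(Am_j/\Lambda)^K,\qquad\lambda_j=2^{-jK}=\frac{\eta N}{2M_j}.
$$

Since $A^K\le n^{1/4}$, for large $n$ we have $(m_0/\Lambda)^K\ge\sqrt n\ge e^\Lambda$. So Lemmas A.2 and A.3 apply at every resolution $m_j$. We mark their objects with the level $j$.

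Moreover $\eta m_0^2\ge\frac13\beta^2Kn^{1/K}\ge\frac13\beta^2\log n$. For large $n$ there is therefore a largest $j_*\ge0$ such that all $j\le j_*$ satisfy

$$
m_j^{-2}\le\beta\eta\lambda_j/2,\quad\text{equivalently}\quad2^{j(K-2)}\le\beta\eta m_0^2/2.\tag{6}
$$

Maximality of $j_*$ gives

$$
m_{j_*}\ge\tfrac12\Big(\frac{\beta\eta^2N}4\Big)^{1/(K-2)}\Big(\frac\Lambda A\Big)^{K/(K-2)}=\Omega_\alpha\big(\Lambda n^{1/(K-2)}\big).\tag{7}
$$

From (6), $m_0\le\Lambda N^{1/K}$ and $K\ge5$, we also get

$$
j_*=O(\log n),\qquad M_{j_*}\le Nm_0^{2K/(K-2)}\le\Lambda^4N^{5/3}.\tag{8}
$$

*Procedure.* Flag level $j\le j_*$ if $\langle f'_j,f''_j\rangle>2\eta$.

- If no level is flagged, display the rounded scores at level $j_*$.
- If level $0$ is flagged, display $H^1$ at level $0$.
- Otherwise let $j\ge1$ be the first flagged level. For each prompt, toss an independent coin. With probability $\beta$, display $H^{\lambda_j}$ at level $j$. With probability $1-\beta$, display the rounded scores at level $j-1$.

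Call level $j$ *misjudged* if $|\langle f'_j,f''_j\rangle-U_j|>\eta$. By Lemma A.3(4), this has probability at most

$$
p_j=\eta^{-2}\big(2/N+M_j/N^2\big).
$$

By (8), $\sum_{j\le j_*}p_j\le\beta$ for large $n$, uniformly over the allowed $K$.

*Validity.* Suppose no level is misjudged. Every unflagged level then has $U_j\le3\eta$, so its rounded display has error at most $2\beta$ by Lemma A.3(1). This covers the first case. In the third case, (F2) with the coin included gives error at most $3\beta$. In the second case, $f$ is independent of the flags, so Lemma A.3(2) gives expected error at most $2\beta+\sqrt{K\eta/2}\le3\beta$. Adding the probability of a misjudged level yields $\mathbb E\operatorname{Err}(C)\le4\beta=\alpha$.

*Risk.* If no level is flagged, the risk is at most $L_S+m_{j_*}^{-2}$ by (3). Otherwise let $j$ be the first flagged level, and put $\pi_0=1$ and $\pi_j=\beta$ for $j\ge1$. Given the flags, (3) and Lemma A.3(3) bound the expected risk by

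$$
L_S+m_j^{-2}-\pi_j\lambda_j(U_j-\eta/2).
$$

If $U_j\ge\eta$, this is at most $L_S$ by (6). If $U_j<\eta$, it is at most $L_S+\lambda_j$, and level $j$ is flagged with probability at most $p_j$. Since $\lambda_jM_j\le N$, we have $p_j\lambda_j\le3/(N\eta^2)$. Therefore

$$
\mathbb EL(C)\le L_S+m_{j_*}^{-2}+O_\alpha\big((\log n)^3/n\big).
$$

Apply (7) and (F1), noting that $n^{-2/3}=O(r(n,K))$ uniformly in $K\ge5$. ∎

### A.5 The lower bound

**Proof of Theorem 3.4.** If $K>\log n$, let the user ignore all but the first $\lfloor\log n\rfloor$ answers. This lowers $r(n,K)$ by at most a constant factor. So assume $5\le K\le\log n$.

*Parameters.* Let $\Lambda$ be the smallest even integer at least $\min\{K^2,4\log n\}$, so that $\Lambda\ge4K$. Put $d=K+1-\lceil K^2/\Lambda\rceil$. If $K^2\le4\log n$, then $d=K$. In all cases,

$$
K-d\le\frac{K^2}{4\log n}\le\frac K4,\qquad d-2\ge\frac K3.\tag{9}
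$$

Set

$$
q=\Big\lceil\big(10^7\,16^K\Lambda^2n\big)^{1/(d-2)}\Big\rceil,\qquad h=\frac1{10\Lambda q},\qquad M=\frac{1000\,n}{h^2}.
$$

Then $M$ is an integer, $q\ge16$, $Kh<0.002$, and $M16^Kq^{-d}\le0.01$. By (9),

$$
\frac{\log n}{d-2}-\frac{\log n}{K-2}\le\frac54.
$$

Hence $q=O(n^{1/(K-2)})$ and $h^2=\Omega(r(n,K))$. It suffices to treat a procedure whose expected excess risk is always at most $h^2/1000$.

*Scores.* The lattice $h\mathbb Z$ has $\Lambda q/2$ points in each of the intervals $[0.40,0.45)$ and $[0.55,0.60)$. Call these the low and high scores, and split each set into $\Lambda/2$ blocks of $q$ points.

There are $M$ equally likely prompts. Each has $\Lambda$ equally likely answers, one with a score in each block. Choose all these scores independently and uniformly within their blocks. Write $P=(P_1,\dots,P_K)$ for the scores of $K$ answers to a random prompt $X$.

Say that a sequence $b$ *fits* a prompt if all its entries are scores of that prompt and at least $d$ of them are distinct. The expected number of repeats in $P$ is at most $K^2/(2\Lambda)$. By Markov's inequality, $P$ fits $X$ with probability at least $1/2$.

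Call $(X,P)$ *confusable* if some $b$ with $\|b-P\|_1\le2Kh$ fits a prompt other than $X$. At most $\binom{4K}{2K}\le16^K$ lattice sequences lie that close to $P$. Each fits a given other prompt with probability at most $q^{-d}$. We can therefore fix the scores so that $(X,P)$ is confusable with probability at most $0.01$.

*Labels.* Give the prompts independent fair signs $s_x\in\{\pm1\}$. Let $\sigma$ equal $-1$ on low scores and $+1$ on high scores. An answer is correct with probability $P_i+\delta_i$, where $\delta_i=s_X\sigma(P_i)/4$. All expectations below also average over the signs and the training.

Call $X$ *unseen* if it is not a training prompt. It is seen with probability at most $n/M=h^2/1000$. If $X$ is unseen, then $s_X$ is a fair sign given the training data, $X$, $P$, $C$ and all other signs. This remains true for adaptively chosen prompts whose signs are revealed.

*Accuracy keeps $C$ close to $P$.* For each $i$,

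$$
\mathbb E(Y_i-C_i)^2-\mathbb E(Y_i-P_i)^2=\mathbb E(C_i-P_i)^2-2\,\mathbb E[(C_i-P_i)\delta_i].
$$

Unseen prompts contribute nothing to the last term, so its absolute value is at most $n/M$. The identity map is monotone, so $L_{\rm iso}\le\mathbb E(Y_i-P_i)^2$ in each population. Therefore

$$
\mathbb E\,\frac1K\|C-P\|_2^2\le\frac{h^2}{500}.
$$

Let $\mathcal A$ be the event that $X$ is unseen and $\|C-P\|_1\le Kh$. By the Cauchy–Schwarz and Markov inequalities, $\Pr(\mathcal A^c)\le0.003$.

*The selection rule.* Let $\hat x$ be the first prompt fitted by some $b$ with $\|b-C\|_1\le Kh$, or prompt $1$ if there is none. Keep the answer with the lowest confidence if $s_{\hat x}=+1$, and the one with the highest confidence otherwise. Once the population is fixed, this rule depends only on $C$.

On $\mathcal A$, every $C_i$ is within $0.002$ of $P_i$. Condition on the training data and $(X,P,C)$ in this event, and average over the remaining randomness in the signs.

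- If $\hat x\ne X$, the selection does not depend on $s_X$, so $\delta_\iota$ has mean zero.
- If all $K$ scores are low, or all are high, $\delta_\iota$ again has mean zero.
- If $\hat x=X$ and both kinds of score occur, then $\delta_\iota=-1/4$.

On $\mathcal A$ we have $\hat x=X$ whenever $P$ fits $X$ and $(X,P)$ is not confusable. Both kinds of score occur with probability $1-2^{1-K}\ge15/16$. Consequently,

$$
\mathbb E[C_\iota-Y_\iota]\ge\frac14\Big(\frac12-\frac1{16}-0.01-0.003\Big)-0.002-0.003>\frac1{10}.
$$

The inequality holds on average over the signs, so it holds for some fixed choice of them. ∎

### A.6 Proof of Theorem 3.1

*Lower bound.* For $K\ge5$, combine Theorem 3.4 with (1). For $K\le4$, take populations in which the prompt is a number in $[0,1]$ and every answer has that number as its score. Then $C_1$ is a randomized predictor based on the score, and (F1) applies.

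*Upper bound.* For $5\le K\le\kappa\log n$, use Theorem 3.3. For $K\le4$, use the case $K=5$ and monotonicity in $K$. For $K>\kappa\log n$, we have $r(n,K)=\Omega_\alpha(1/\log^2n)$. Theorem 3.2 attains this rate and is $\alpha$-valid for large $n$. ∎
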